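\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath, amsthm, amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}

\title{Betweenness Centrality : Near Ties and Lower Bounds on Precision}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Betweenness centrality is used to rank the vertices of a network, and the algorithms that compute it are usually analyzed with unit-cost arithmetic. We ask how much precision the ranking needs in unweighted undirected graphs with at most $n$ vertices. We construct graphs of diameter three whose two most central vertices have distinct values that differ by only $2^{-\Omega(n^2)}$. This is optimal for diameter three, up to the constant in the exponent. For diameter two, the smallest possible difference is $e^{-(1+o(1))n}$. We also give explicit planar graphs of maximum degree three in which the difference is $2^{-\Omega(n^2/\log n)}$. Finally, $\Theta(n^2)$ bits per value are necessary and sufficient for a number format, fixed in advance, to tell the two most central vertices apart whenever their values differ.
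\end{abstract}

\section{Introduction}

A centrality score is seldom wanted for its own sake. The analyst of a network wants to know which vertex comes first, or which $k$ vertices do. For betweenness centrality, due to Freeman \cite{freeman} and Anthonisse \cite{rush}, the usual procedure is to compute the scores numerically and then sort them. The result can be trusted when the numerical error is smaller than the differences between the scores. It is therefore natural to ask how small these differences can be.

Brandes \cite{brandes} computes all the scores of an unweighted graph in $O(nm)$ time. Kintali \cite{kintali} gives an algebraic method that takes $O(n^{\omega}Diam(G))$ time, where $\omega$ is the exponent of matrix multiplication. He points out that both bounds charge one unit for an operation on numbers of any size. His method is aimed at graphs of small diameter. There the assumption looks harmless, since in a graph of constant diameter every shortest-path count has $O(\log n)$ bits. He also asks for faster exact or approximate algorithms for the top $k$ vertices.

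Chan, Vassilevska Williams and Xu \cite[Appendix C.4]{cvx} take the size of the numbers into account. They compute the betweenness of one vertex of an unweighted graph exactly in $\tilde O(n^3)$ time on a word RAM. For undirected graphs they approximate it within a factor $1+1/U$ in $O(n^{2.5794}\log^{O(1)}U)$ time. Sampling algorithms such as \cite{kadabra} give additive approximations. Conditional lower bounds on running time appear in \cite{agv,de}. Madaras and Parali\v{c} \cite{mp} study where the vertices of maximum betweenness can lie in a graph.

It is well known that a graph can have exponentially many shortest paths, so a single term of a betweenness score can be as small as $2^{-\Theta(n)}$. No nonzero term is smaller than $2^{-n}$. We know of no earlier example in which the ranking needs more than a linear number of bits. We show that cancellation among the terms makes a quadratic number necessary, already at diameter three.

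\subsection{Betweenness Centrality}

All graphs are simple, connected, undirected and unweighted. We write $n$ and $m$ for the numbers of vertices and edges, $d(s,t)$ for the distance, $Diam(G)$ for the diameter, and $\Gamma(v)$ for the set of neighbors of $v$. Let $\lambda_{st}$ count the shortest paths between $s$ and $t$, and let $\lambda_{st}(v)$ count those that have $v$ as an inner vertex. Put $\delta_{st}(v)=\lambda_{st}(v)/\lambda_{st}$. The betweenness of $v$ is
\[
BC(v)=\sum_{\{s,t\}}\delta_{st}(v),
\]
where the sum is over unordered pairs of distinct vertices. An adjacent pair contributes nothing. A pair $a,b$ at distance two contributes $1/|\Gamma(a)\cap\Gamma(b)|$ to each common neighbor and nothing to the other vertices.

\begin{definition}{\sc Top Gap}:
A graph has \emph{top gap} $g$ if it has two vertices $u,v$, each of larger betweenness than every remaining vertex, such that $|BC(u)-BC(v)|=g>0$.
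\end{definition}

Such a graph has a unique most central vertex. However, estimates with additive error $g$ may put the wrong vertex first.

\subsection{Our Results}

We prove the following for all sufficiently large $n$ and $m$.

\begin{enumerate}
\item The smallest top gap of an $n$-vertex graph of diameter two is $e^{-(1+o(1))n}$ (Theorem \ref{thm:two}).

\item The smallest top gap of a graph of diameter three with at most $m$ edges is $2^{-\Theta(m)}$. With at most $n$ vertices it is $2^{-\Theta(n^2)}$ (Theorem \ref{thm:three}).

\item Fix any way of storing a rational number in $b$ bits. Unless $b=\Omega(n^2)$, there is a graph with at most $n$ vertices and diameter at most five whose two most central vertices have different values that are stored identically. Some format with $O(n^2)$ bits separates all values on all graphs with at most $n$ vertices (Theorem \ref{thm:format}).

\item There is an explicit planar bipartite graph with at most $n$ vertices, maximum degree three and bounded pathwidth whose top gap is $2^{-\Omega(n^2/\log n)}$ (Theorem \ref{thm:planar}).
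\end{enumerate}

Thus an error guarantee that is to identify the most central vertex must promise $\Omega(n^2)$ correct bits. This holds for a numerical run of the algorithms of \cite{brandes,kintali}, even on graphs in which every path count is at most $n^2$. In the approximation of \cite{cvx}, it means $\log U=\Omega(n^2)$. The fourth result shows that the required precision can be nearly the square of the length of the input.

Our lower bounds concern precision. They do not bound the running time of arbitrary algorithms. For unrestricted diameter, we leave the smallest gap between $2^{-O(n^3)}$ and $2^{-\Omega(n^2)}$.

\section{Separation Bounds}

We begin with the elementary bounds that our constructions will be measured against.

\begin{lemma}\label{lem:sep}
Let $u,v$ be vertices of $G$ with $BC(u)\neq BC(v)$. Then $|BC(u)-BC(v)|$ is at least
\begin{enumerate}
\item[(a)] $e^{-(1+o(1))n}$, if $Diam(G)\le 2$;
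\item[(b)] $2^{-O(m)}$, if $Diam(G)\le 3$;
\item[(c)] $2^{-O(n^2D\log(2n/D))}$, if $Diam(G)=D$. This is always at least $2^{-O(n^3)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $Q$ be the least common multiple of all the $\lambda_{st}$. Every betweenness value is a multiple of $1/Q$, so the difference is at least $1/Q$. By the prime number theorem, $\operatorname{lcm}(1,\dots,x)=e^{(1+o(1))x}$.

A shortest path of length two between given ends is determined by its middle vertex, and one of length three by its middle edge. Hence $\lambda_{st}\le n$ in case (a) and $\lambda_{st}\le m$ in case (b). In general, a shortest path between given ends is determined by its set of inner vertices. So $\lambda_{st}\le\sum_{i\le D}\binom ni\le(en/D)^D$, and multiplying over all pairs gives (c).
\end{proof}

\section{Graphs of Small Diameter}

In each construction of this section, two vertices $u$ and $v$ have almost the same neighbors. Most pairs contribute equally to them, and we control the remaining pairs.

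\subsection{Diameter Two}

Fix $0<\epsilon<1/2$, let $n$ be large, and put $q=\lfloor(1-\epsilon)n/2\rfloor$. Let $P$ be the set of primes in $[\epsilon q,(2-\epsilon)q]$ and let $\Pi$ be their product. By the prime number theorem, $|P|=o(n)$ and $\ln\Pi=((1-\epsilon)^2+o(1))n$.

For $p\in P$, choose $0<c_p<p$ with $c_p\Pi/p\equiv1\pmod p$. By the Chinese remainder theorem, $\sum_pc_p/p=I+1/\Pi$ for an integer $0\le I<|P|$. Replace $c_p$ by $c_p-p$ for $I$ of the primes. Now $|c_p|<2q$ and
\[
\sum_{p\in P}\frac{c_p}{p}=\frac1\Pi .
\]
Write each $c_p$ as a sum of $\lceil3/\epsilon\rceil$ integers of absolute value at most $\epsilon q-3$. The graph consists of the following parts.

\begin{enumerate}
\item A clique $K=B^+\cup B^-\cup\{z_1,z_2\}$, where $|B^+|=|B^-|=q$.

\item An independent set $A$ with one vertex for each summand $c$ of each $c_p$. Let $\tau\in\{p-2,p-3\}$ have the parity of $c$. The vertex is adjacent to $(\tau-c)/2$ vertices of $B^+$ and to $(\tau+c)/2$ vertices of $B^-$. Both numbers lie in $[0,q]$. It is also adjacent to $z_1$, and to $z_2$ if $\tau=p-3$. So it has exactly $p-1$ neighbors in $K$.

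\item Two vertices $u,v$, and an independent set $F$ that brings the number of vertices to $n$. Put $W=A\cup F\cup\{z_1,z_2\}$. We set $\Gamma(u)=W\cup B^+$ and $\Gamma(v)=W\cup B^-$. The vertices of $F$ have no other neighbors.
\end{enumerate}

Note that $|A|=o(n)$ and $|F|\ge\epsilon n/2$.

\begin{theorem}\label{thm:two}
The smallest top gap of an $n$-vertex graph of diameter two is $e^{-(1+o(1))n}$.
\end{theorem}

\begin{proof}
In the graph above, $z_1$ is adjacent to every other vertex outside $F$. A vertex of $F$ is adjacent to $u$ and $v$, and every other vertex is adjacent to one of these. So the diameter is two.

Pairs inside $W$ contribute equally to $u$ and $v$. Any other pair that contributes to $u$ consists of a vertex $b\in B^+$ and a non-neighbor $a\in A\cup F$ of $b$. If $a\in F$, the contribution is $1$. If $a\in A$ represents the summand $c$ of $c_p$, the common neighbors are $u$ and the $p-1$ neighbors of $a$ in $K$. The contribution is then $1/p$, and there are $q-(\tau-c)/2$ choices of $b$. The same holds for $v$, with $q-(\tau+c)/2$ choices. Hence
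\[
BC(u)-BC(v)=\sum_{p\in P}c_p/p=1/\Pi .
\]

The pairs inside $F$ contribute $\frac12\binom{|F|}2=\Omega(n^2)$ to each of $u$ and $v$. A pair that contributes to any other vertex has no end in $F$ and does not lie inside $K$. It therefore has an end in $A\cup\{u,v\}$, and there are $o(n^2)$ such pairs. So the top gap is $1/\Pi$. Since $\epsilon$ is arbitrary, the theorem follows with Lemma \ref{lem:sep}(a).
\end{proof}

\subsection{Diameter Three}

We now want $\Theta(k^2/\log k)$ primes to occur as path counts in a graph with $O(k)$ vertices. We cannot afford a vertex for each prime. Instead we give each prime $\Theta(\log k)$ \emph{pairs} of vertices, and these pairs spell out its coefficient in binary.

\subsubsection{The Construction}

Let $L\ge2$ be an integer, and put $J=2^L$ and $k=LJ$. The indices range over
\[
0\le i<k,\qquad 0\le j<J,\qquad 0\le r<L,\qquad \sigma\in\{+,-\}.
\]
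The \emph{core graph} has four layers:
\begin{itemize}
\item $S$ consists of the $k$ vertices $s_i$.
\item $X$ consists of $u$, $v$, $x^*$, the $k$ vertices $x_i$, and a set $X^\circ$ of size $k$.
\item $Y$ consists of a set $Y^*$ of size $k$, sets $U^+$ and $U^-$ of size $J$, a set $E_j$ of size $L$ for each $j$, a vertex $y_t$ for each $t\in T$, and a set $Y^\circ$ of size $2k$.
\item $T$ consists of the $2k$ vertices $t^\sigma_{jr}$.
\end{itemize}
The edges depend on integers $e_{ij}\in\{0,\dots,L-1\}$ and on bits $b_{it}$ for $t\in T$, which we choose later. Each layer is a clique. The remaining edges are as follows.

\begin{enumerate}
\item The vertex $s_i$ is adjacent to $u,v,x^*,x_i$ and to $i$ vertices of $X^\circ$.

\item Every vertex of $X$ is adjacent to all of $Y^*$. The vertex $x^*$ is adjacent to all of $Y$, the vertex $u$ to all of $U^+$, and $v$ to all of $U^-$. The vertex $x_i$ is adjacent to $e_{ij}$ vertices of $E_j$ for each $j$, and to $y_t$ whenever $b_{it}=1$.

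\item The vertex $t=t^\sigma_{jr}$ is adjacent to all of $Y^*\cup E_j$, to $y_t$, to $2^r$ vertices of $U^\sigma$, and to
\[
g_t=k+jL-L-1-2^{r+1}
\]
vertices of $Y^\circ$. Since $L+1+J\le k$, we have $0\le g_t\le2k$.
\end{enumerate}

The number $n_0$ of vertices is $\Theta(k)$ and depends only on $L$. A vertex of $S$ and a vertex of $T$ are at distance three. All other pairs are at distance at most two. Indeed, $x^*$ is adjacent to every other vertex of $S\cup X\cup Y$, and a vertex of $Y^*$ is adjacent to every other vertex of $X\cup Y\cup T$. Put
\[
w_{ij}=(i+5)k+jL+e_{ij}.
\]

\begin{lemma}\label{lem:core}
In the core graph,
\[
BC(u)-BC(v)=\sum_i\ \sum_{t=t^\sigma_{jr}}\frac{\sigma\,2^r}{w_{ij}+b_{it}}.
\]
\end{lemma}

\begin{proof}
We consider the pairs according to their distance.

\medskip\noindent{\bf Case I} : distance three.
Let $t=t^\sigma_{jr}$. A shortest path from $s_i$ to $t$ has one vertex in each layer. There are $(i+4)k$ such paths through $Y^*$. Of the others, $L+1+2^r+g_t$ pass through $x^*$, another $2^r$ pass through $u$ or $v$, and $e_{ij}+b_{it}$ pass through $x_i$. The total is $w_{ij}+b_{it}$.

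Each of $u,v$ lies on $k$ of the paths through $Y^*$. The $2^r$ further paths belong to $u$ if $\sigma=+$ and to $v$ if $\sigma=-$. These pairs therefore give the stated sum.

\medskip\noindent{\bf Case II} : distance two.
Let $W=S\cup(X\setminus\{u,v\})\cup Y^*$. Then
\[
\Gamma(u)=W\cup\{v\}\cup U^+,\qquad\Gamma(v)=W\cup\{u\}\cup U^-.
\]
Pairs inside $W$ contribute equally to $u$ and $v$. The other non-adjacent pairs in $\Gamma(u)$ are exactly the pairs $\{a,y\}$ with $y\in U^+$ and $a\in S\cup(X\setminus\{u,x^*\})$. The common neighbors of such a pair are $u$, $x^*$ and the vertices of $\Gamma(a)\cap Y$. These pairs contribute
\[
\sum_{a\in S\cup(X\setminus\{u,x^*\})}\frac{J}{2+|\Gamma(a)\cap Y|}
\]
to $u$. The same formula, with $v$ in place of $u$, holds for $v$. The two sums are equal, because $|\Gamma(u)\cap Y|=|\Gamma(v)\cap Y|=k+J$.
\end{proof}

\begin{lemma}\label{lem:bits}
For any integers $c_{ij}$ with $|c_{ij}|<J$, the bits $b_{it}$ can be chosen so that
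\[
BC(u)-BC(v)=\sum_{i,j}\frac{c_{ij}}{w_{ij}(w_{ij}+1)}.
\]
\end{lemma}

\begin{proof}
Fix $i,j$ and write $|c_{ij}|=\sum_r\beta_r2^r$ in binary. If $c_{ij}\ge0$, let $b_{it}=0$ for $t=t^+_{jr}$ and $b_{it}=\beta_r$ for $t=t^-_{jr}$. The terms of Lemma \ref{lem:core} with these $i,j$ add up to
\[
\sum_r2^r\left(\frac1{w_{ij}}-\frac1{w_{ij}+\beta_r}\right)=\frac{c_{ij}}{w_{ij}(w_{ij}+1)}.
\]
If $c_{ij}<0$, exchange the roles of the two signs.
\end{proof}

\begin{lemma}\label{lem:leaves}
Attach $\ell=3n_0$ leaves to each of $u$ and $v$. The new graph has diameter three, $BC(u)-BC(v)$ is unchanged, and $u,v$ have larger betweenness than all other vertices.
\end{lemma}

\begin{proof}
The vertices $u,v$ are adjacent, and each is within distance two of every core vertex. So the diameter is still three.

A pair that contains a leaf of $u$, and does not contain $u$, adds $1$ to $BC(u)$. A pair formed by a leaf of $v$ and a core vertex $a$ adds $\delta_{va}(u)$. By Case II above, this is $1/(2+k+J)$ if $a\in U^+$, and zero otherwise. No other new pair contributes to $u$. The increase in $BC(v)$ is the same.

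Both $u$ and $v$ now have betweenness at least $\ell^2$. No other vertex lies between two leaves, so any other vertex has betweenness at most $n_0^2/2+2\ell n_0<\ell^2$.
\end{proof}

\subsubsection{Choosing the Parameters}

As $e_{ij}$ varies, $w_{ij}$ runs through a \emph{window} of $L$ consecutive integers. The $kJ$ windows partition $[5k,k^2+5k)$. We need a constant fraction of them to contain a prime. This follows by a standard second moment argument (compare Gallagher \cite{gallagher}) from the following sieve bound, in which $\varphi$ is Euler's function.

\begin{theorem}\label{thm:sieve}
\cite[Theorem 3.11]{hr} Uniformly for even $h\ge2$, the number of primes $p\le x$ for which $p+h$ is prime is $O\bigl(\frac{h}{\varphi(h)}\cdot\frac{x}{\log^2x}\bigr)$.
\end{theorem}

\begin{lemma}\label{lem:windows}
The number of windows that contain a prime is $\Omega(k^2/L)$.
\end{lemma}

\begin{proof}
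Let $\pi_I$ be the number of primes in window $I$. Since $L=\Theta(\log k)$, the prime number theorem gives $\sum_I\pi_I=\Theta(k^2/L)$. Two primes in one window differ by an even number less than $L$. Theorem \ref{thm:sieve} and the estimate $\sum_{h\le L}h/\varphi(h)=O(L)$ give $\sum_I\pi_I(\pi_I-1)=O(k^2/L)$. By the Cauchy--Schwarz inequality, the number of windows with $\pi_I>0$ is at least
\[
\Bigl(\sum_I\pi_I\Bigr)^2\Big/\sum_I\pi_I^2=\Omega(k^2/L).\qedhere
\]
\end{proof}

Choose $e_{ij}$ so that $w_{ij}$ is prime whenever its window allows it, and let $P$ now denote the set of these primes. In the other windows put $e_{ij}=c_{ij}=0$. For an integer vector $c=(c_p)_{p\in P}$ define
\[
\Phi(c)=\sum_{p\in P}\frac{c_p}{p(p+1)}.
\]

\begin{lemma}\label{lem:distinct}
On $\{0,\dots,J-1\}^P$, the function $\Phi$ takes $J^{|P|}=2^{\Omega(k^2)}$ distinct values, all in $[0,1]$.
\end{lemma}

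\begin{proof}
Every value lies between $0$ and $J\sum_{w\ge5k}\frac1{w(w+1)}=J/(5k)$. Let $c\neq c'$, and let $p$ be the largest prime with $c_p\neq c'_p$. Since $0<|c_p-c'_p|<p$, the term of $\Phi(c-c')$ indexed by $p$ has a reduced denominator divisible by $p$. No other nonzero term does, because $p'+1<p$ for every smaller $p'\in P$. Hence $\Phi(c)\ne\Phi(c')$. Finally, $J^{|P|}=2^{L|P|}=2^{\Omega(k^2)}$ by Lemma \ref{lem:windows}.
\end{proof}

\begin{theorem}\label{thm:three}
The smallest top gap of a graph of diameter three with at most $m$ edges is $2^{-\Theta(m)}$. The smallest top gap of a graph of diameter three with at most $n$ vertices is $2^{-\Theta(n^2)}$.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:distinct} and the pigeonhole principle, there are $c,c'\in\{0,\dots,J-1\}^P$ with
\[
0<\Phi(c-c')\le1/(J^{|P|}-1).
\]
Apply Lemma \ref{lem:bits} to $c-c'$, and then apply Lemma \ref{lem:leaves}. We obtain a graph of diameter three with $O(k)$ vertices, $O(k^2)$ edges and top gap $2^{-\Omega(k^2)}$. Increasing $L$ by one multiplies $k$ by at most three. So we may take $k=\Theta(\sqrt m)$ or $k=\Theta(n)$, as required. Lemma \ref{lem:sep}(b) gives the matching bounds.
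\end{proof}

\subsection{Arbitrary Number Formats}

One might hope to avoid near ties by storing the values differently, for instance as rounded logarithms or as residues modulo fixed primes. We now allow any such choice.

\begin{definition}{\sc Number Format}:
A \emph{$b$-bit format} is a function $f:\mathbb Q\to\{0,1\}^b$. It may depend on $n$, but not on the graph.
\end{definition}

\begin{theorem}\label{thm:format}
There is a constant $\alpha>0$ such that the following holds for large $n$. For every $b$-bit format $f$ with $b\le\alpha n^2$, there is a graph with at most $n$ vertices and diameter at most five whose two most central vertices $u,v$ satisfy
\[
BC(u)\ne BC(v)\qquad\text{and}\qquad f(BC(u))=f(BC(v)).
\]
On the other hand, some $O(n^2)$-bit format is injective on the set of all betweenness values of graphs with at most $n$ vertices.
\end{theorem}

\begin{proof}
By Lemmas \ref{lem:bits} and \ref{lem:distinct}, the difference $BC(u)-BC(v)$ takes at least $J^{|P|}$ values on core graphs. Root each core graph at $u$ or at $v$, in both ways. The betweenness of the root then takes at least $J^{|P|/2}=2^{\Omega(k^2)}$ values.

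Take any two rooted core graphs. Attach $\ell=5n_0$ leaves to each root, and join the roots by an edge. The result has $12n_0$ vertices and diameter at most five. Choose $k=\Theta(n)$ so that $12n_0\le n$. Each root has betweenness at least $\ell^2$, and each other vertex has betweenness at most $2n_0^2+4\ell n_0<\ell^2$.

A root separates the following parts from one another: the rest of its core, each of its leaves, and the other half of the graph. So its betweenness is its old value plus a number $C$ that depends only on $n_0$. If $\alpha$ is small, then $2^b<J^{|P|/2}$. Two distinct old values $x,x'$ then satisfy $f(x+C)=f(x'+C)$, and we join the two corresponding graphs.

For the last statement, there are at most $n^22^{\binom n2}$ choices of a graph and a vertex. List their values in increasing order and store the position in the list.
\end{proof}

\section{Bounded Degree Graphs}

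There are only $2^{O(n\log n)}$ graphs of maximum degree three on $n$ vertices. The pigeonhole argument therefore cannot give a nearly quadratic exponent here, and we use an exact identity instead. It is a divided difference of high order of the function $1/x$, taken at a very large argument. Qian and Wang \cite{qw} used differences of high order in a similar way to make two sums of square roots close. Our task is to realize all the terms, with their exact coefficients, in one small graph, and to make all other pairs cancel.

Let $k\ge2$ and $N=k^k$. For $0\le j\le k$ put
\[
\rho_j=\prod_{i=1}^j\frac{k-i+1}{k+i}=\frac{(k!)^2}{(k-j)!\,(k+j)!}.
\]

\begin{lemma}\label{lem:identity}
$\displaystyle\frac1N+2\sum_{j=1}^k\frac{(-1)^j\rho_j}{N+j^2}=\frac{(k!)^2}{\prod_{j=0}^k(N+j^2)}$.
\end{lemma}

\begin{proof}
Expand the right side in partial fractions, treating $N$ as a variable. The coefficient of $1/(N+j^2)$ is $(k!)^2/\prod_{i\ne j}(i^2-j^2)$, where $0\le i\le k$. For $j=0$ this is $1$. For $j\ge1$ we have
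\[
\prod_{i\ne j}(i-j)=(-1)^jj!\,(k-j)!,\qquad\prod_{i\ne j}(i+j)=\frac{(k+j)!}{2\cdot j!}.
\]
So the coefficient is $2(-1)^j\rho_j$.
\end{proof}

\subsection{Multipliers}

A graph is \emph{layered} if its vertices have integer levels and every edge joins consecutive levels. A path is \emph{descending} if the level drops at each step. If there is a descending path from $x$ to $y$, then the shortest paths from $x$ to $y$ are exactly the descending ones.

The next lemma is a form of the familiar simulation of integer weights by path counts (compare Valiant \cite{valiant}).

\begin{lemma}\label{lem:mult}
For $1\le r<2^b$ there is a connected, planar, layered graph $M(b,r)$ of maximum degree three, with levels $0,\dots,5b$ and at most three vertices on each level, that has the following property. It has an \emph{entry} on level $5b$ and an \emph{exit} on level $0$, both of degree one and on the outer face, and exactly $r$ descending paths join them.
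\end{lemma}

\begin{proof}
Take two paths $x_{5b},\dots,x_0$ and $y_{5b},\dots,y_0$, indexed by level. For $0\le i<b$, add a second common neighbor of $y_{5i+4}$ and $y_{5i+2}$. If the binary digit of $r$ with value $2^i$ is one, add the \emph{rung} $x_{5i+2}y_{5i+1}$. The entry is $x_{5b}$ and the exit is $y_0$.

A descending path from the entry to the exit uses exactly one rung. After rung $i$ it can continue in $2^i$ ways. So there are $r$ such paths. Drawing the two paths side by side shows the remaining claims.
\end{proof}

\subsection{The Construction}

We first describe a directed \emph{skeleton} whose arcs have multiplicities. For $0\le j\le k$, row $j$ consists of three nodes $a_j,s_j,c_j$. Row $-1$ consists of two nodes $y,w$. For $1\le j\le k$ let $q_j=k+j$. Let $p_j=k-j+1$ for $j<k$, and let $p_k=2$. The arcs are the following, where $1\le j\le k$.
\[
\begin{array}{ll@{\qquad\qquad}ll}
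\text{arc}&\text{multiplicity}&\text{arc}&\text{multiplicity}\\\hline
a_j\to a_{j-1}&q_j&a_0\to y&1\\
c_j\to c_{j-1}&q_j&c_0\to y&N\\
s_j\to s_{j-1}&p_j&s_0\to y&N-1\\
s_j\to c_{j-1}&q_j-p_j&s_0\to w&1\\
s_j\to a_{j-1}&q_jj^2-p_j(j-1)^2&&
\end{array}
\]
The multiplicities on the left lie between $1$ and $2k^3$. Only two arcs carry a multiplicity of the size of $N$, and this keeps the graph small. We turn the skeleton into an undirected layered graph $H$ in four steps.

\begin{enumerate}
\item Each node becomes a vertex of the same name with two neighbors, one above it and one below it. The upper neighbor is the root of a complete binary tree of depth two that grows upward. The lower neighbor is the root of such a tree that grows downward. We call the leaves the \emph{upper} and \emph{lower ports} of the node.

\item Each arc of multiplicity $r$ becomes a copy of $M(b,r)$. Its entry is identified with a lower port of the node that the arc leaves. Its exit is identified with an upper port of the node that the arc enters. Distinct arcs use distinct ports. We take $b=\lfloor\log_2(2k^3)\rfloor+1$ for the arcs on the left of the table, and $b=\lfloor\log_2N\rfloor+1$ for those on the right.

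\item A new vertex $t$ is joined to a lower port $z$ of $w$ and to a lower port $\bar z$ of $y$. It lies one level below them.

\item Let $z'$ be the port that has the same parent as $z$. A path of $\ell$ new vertices, called a \emph{tail}, is attached to $t$, and another to $z'$. We choose $\ell$ below.
\end{enumerate}

The graph $H$ is connected and has maximum degree three. The vertices $z,s_0,\dots,s_k$ have degree two. There are $O(1)$ vertices on each level, and $O(k\log k+\log N)=O(k\log k)$ vertices outside the tails.

The ports can be assigned so that $H$ is planar. Draw the skeleton in three columns, with the $s_j$ in the middle and $y$ at the bottom. Draw $s_0\to w\to t\leftarrow y$ alongside the arc $s_0\to y$. Every node has at most one incoming arc or at most one outgoing arc. Its incoming arcs are therefore consecutive around it, and its two trees can be inserted without crossings. The multipliers can be inserted because their entries and exits are on the outer face.

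\begin{lemma}\label{lem:fractions}
In $H$ we have $\delta_{s_jt}(z)=\rho_j/(N+j^2)$ for $0\le j<k$, and $\delta_{s_kt}(z)=2\rho_k/(N+k^2)$.
\end{lemma}

\begin{proof}
Let $\mu_j=q_1\cdots q_j$. We claim that the numbers of descending paths to $t$ from $a_j$, $c_j$ and $s_j$ are $\mu_j$, $\mu_jN$ and $\mu_j(N+j^2)$, respectively. This holds for $j=0$, and the inductive step is immediate for $a_j$ and $c_j$. For $s_j$ the number is
\[
\mu_{j-1}\Bigl(p_j\bigl(N+(j-1)^2\bigr)+(q_j-p_j)N+q_jj^2-p_j(j-1)^2\Bigr)=\mu_j(N+j^2).
\]
Such a path passes through $z$ exactly when it visits $s_j,s_{j-1},\dots,s_0,w$. There are $p_1\cdots p_j$ of these. The quotient $p_1\cdots p_j/\mu_j$ is $\rho_j$ for $j<k$, and $2\rho_k$ for $j=k$.
\end{proof}

\begin{lemma}\label{lem:targets}
If $x$ is $t$ or lies on the tail of $t$, then $\delta_{s_jx}(z)=\delta_{s_jt}(z)$. For every other vertex $x$ of $H$, we have $\delta_{s_jx}(z)=0$.
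\end{lemma}

\begin{proof}
The first statement holds because the tail can be reached only through $t$. For the second, suppose that a shortest path from $s_j$ to $x$ has $z$ as an inner vertex. Since $z$ has degree two, the path contains $t$. It neither ends at $t$ nor enters the tail of $t$, so it also contains $\bar z$. But $z$ and $\bar z$ are on the same level, and both are reached from $s_j$ by descending paths. They are at the same distance from $s_j$, so no shortest path from $s_j$ contains both.
\end{proof}

\subsection{Two Copies}

We cancel the unwanted pairs by comparing two slightly different copies of $H$. Dahlgaard and Evald \cite{de} also compare the betweenness of a vertex in two copies of a graph, in a reduction from Orthogonal Vectors.

Put $\gamma_0=1$, $\gamma_k=(-1)^k$, and $\gamma_j=2(-1)^j$ for $0<j<k$. Then $\sum_j\gamma_j=0$. By Lemmas \ref{lem:identity} and \ref{lem:fractions},
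\begin{equation}\label{eq:sum}
\sum_{j=0}^k\gamma_j\,\delta_{s_jt}(z)=\frac{(k!)^2}{\prod_{j=0}^k(N+j^2)}.
\end{equation}
Obtain $H^+$ from $H$ by attaching a path of $\gamma_j$ new vertices to each $s_j$ with $\gamma_j>0$. Obtain $H^-$ from another copy of $H$ by attaching a path of $|\gamma_j|$ new vertices to each $s_j$ with $\gamma_j<0$. The two graphs have the same number $n_1$ of vertices. Let $u$ and $v$ be the copies of $z$ in $H^+$ and $H^-$. The graph $G$ consists of $H^+$, $H^-$ and the edge $uv$.

Let $h$ be the number of vertices of $G$ outside the four tails. It does not depend on $\ell$, and we take $\ell=5h$.

\begin{lemma}\label{lem:gap}
The graph $G$ has top gap $(\ell+1)(k!)^2\big/\prod_{j=0}^k(N+j^2)$.
\end{lemma}

\begin{proof}
The edge $uv$ is a bridge. Pairs with an end in each copy contribute $n_1(n_1-1)$ to $u$, and pairs inside $H^-$ contribute nothing. Pairs of old vertices of $H^+$ contribute $BC_H(z)$, the betweenness of $z$ in $H$.

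Now consider a new vertex attached at $s_j$. By Lemma \ref{lem:targets}, its pairs with old vertices contribute $(\ell+1)\delta_{s_jt}(z)$ in total, and its pairs with new vertices contribute nothing. Hence
\[
BC(u)=n_1(n_1-1)+BC_H(z)+(\ell+1)\sum_{j:\gamma_j>0}\gamma_j\,\delta_{s_jt}(z).
\]
The same formula holds for $v$, with $|\gamma_j|$ summed over $\gamma_j<0$. By \eqref{eq:sum}, the difference has the stated value.

It remains to show that $u$ and $v$ are the two most central vertices. Both lie between any tail vertex of $H^+$ and any tail vertex of $H^-$. So both have betweenness at least $4\ell^2$.

Shortest paths between tail vertices are unique. They lie in the tree formed by the four tails, the edge $uv$, and the two copies of the three-edge path from $z'$ through $z$ to $t$. A vertex $x\ne u,v$ of this tree has degree at most two in it, and has at most $\ell$ tail vertices on its far side from $u$ and $v$. So $x$ lies between at most $3\ell^2$ pairs of tail vertices. A vertex outside the tree lies between none. There are at most $h(4\ell+h)<\ell^2$ other pairs. Hence every vertex other than $u,v$ has betweenness less than $4\ell^2$.
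\end{proof}

\begin{theorem}\label{thm:planar}
For all large $n$ there is an explicit planar bipartite graph with at most $n$ vertices, maximum degree three and pathwidth $O(1)$ whose top gap is $2^{-\Omega(n^2/\log n)}$.
\end{theorem}

\begin{proof}
The graph $G$ arises from two planar graphs by adding pendant paths and a bridge at distinct vertices of degree two. So it is planar and has maximum degree three. If we shift the levels of $H^-$ by one, then $G$ is layered with $O(1)$ vertices on each level. It is therefore bipartite and has bounded pathwidth.

The graph has $O(k\log k)$ vertices, so we may take $k=\Theta(n/\log n)$. By Lemma \ref{lem:gap}, its top gap is at most
\[
(\ell+1)\,k^{2k}\,k^{-k(k+1)}=2^{-\Omega(k^2\log k)}=2^{-\Omega(n^2/\log n)}.\qedhere
\]
\end{proof}

\section{Open Problems}

\begin{enumerate}
\item Can two distinct betweenness values in an $n$-vertex graph differ by $2^{-n^{2+\epsilon}}$ for a fixed $\epsilon>0$? The extremal exponent lies between $\Omega(n^2)$ and $O(n^3)$. For diameter at most a fixed $D\ge4$, it lies between $\Omega(n^2)$ and $O(n^2\log n)$.

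\item Can the factor $\log n$ be removed from Theorem \ref{thm:planar}? The graphs in that theorem have linear diameter. How small can the top gap be for bounded degree and diameter $O(\log n)$?

\item Can a most central vertex of a sparse graph be found exactly with $\tilde O(n^2)$ bit operations? By Theorem \ref{thm:planar}, writing all $n$ scores to a fixed precision that always suffices already takes $\Omega(n^3/\log n)$ bits. Such an algorithm would have to treat near ties in another way.
\end{enumerate}

\end{document}
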